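# How accurate can single-mode sketching be? Sharp limits for Tucker decompositions with a sketched core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RTSMS algorithm of Hashemi and Nakatsukasa forms a Tucker core by sketching one mode at a time and fits the factor matrices afterwards. We determine the worst-case accuracy of such decompositions when the factors are optimal and the sketches are fast transforms designed with full knowledge of the tensor. Let the order be $d\ge3$, the target rank $r$, and the sketch size $\alpha r$ with $\alpha>1$. If each sketch takes $o(r^2/\log r)$ linear operations per fiber, then for fixed $d,\alpha$ and $r\to\infty$ the worst-case ratio of the squared error to the optimal one tends to $1+\max\{\gamma,\gamma^d\}$, where $\gamma=1/(\alpha-1)$. Oblivious Gaussian sketches achieve the same ratio. For fixed $d$, the cost threshold $r^2/\log r$ is sharp in order. For oblivious sketches and every $r\ge2$, exponential growth in $d$ can be avoided exactly when the sketch size is at least $2r+1$. In particular, no choice of least-squares solver removes that growth from RTSMS at its default oversampling.

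## 1. Introduction

A Tucker decomposition approximates a tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ of order $d$ by a small core $\mathcal C$ and factor matrices $F_i$:
$$
\hat{\mathcal A}=\llbracket \mathcal C;F_1,\dots,F_d\rrbracket:=\mathcal C\times_1F_1\times_2\cdots\times_dF_d .
$$
Classical algorithms such as the sequentially truncated HOSVD (STHOSVD) [19] find a factor and then project onto it. Hashemi and Nakatsukasa [10] reverse this order. Their algorithm RTSMS takes as its core the sketch
$$
\mathcal C=\llbracket \mathcal A;\Omega_1,\dots,\Omega_d\rrbracket, \tag{1.1}
$$
where $\Omega_i$ is random and has about $1.5r$ rows for target rank $r$. Each $F_i$ is then obtained from a least-squares problem. A benefit of this design is that $\Omega_i$ may be sparse or FFT-based, and hence much cheaper to apply than a dense factor [10, §4.5].

The error bound in [10, Thm. 4.1] contains a product over the modes, which its authors expect to be pessimistic. There are several ways one might try to do better: sharpen the analysis, fit the factors more carefully, or adapt the fast sketches to the data. In this paper we find the limit of all three together.

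Let $\rho$ be the squared error with the best factors for the core (1.1), divided by the squared error of the best rank-$(r,\dots,r)$ approximation. Our main result concerns $d\ge3$, large $r$, and sketches with at most $\alpha r$ rows that can be applied to a fiber in $o(r^2/\log r)$ operations. Even when these are optimized for the given tensor, the worst-case value of $\rho$ is asymptotically
$$
1+\max\{\gamma,\gamma^d\},\qquad \gamma=\frac1{\alpha-1}. \tag{1.2}
$$
Gaussian sketches achieve (1.2) without looking at the tensor. Thus, in the worst case, tailoring a fast transform to the data gains nothing. The default $\alpha=1.5$ of RTSMS gives $1+2^d$.

We also locate the cost at which tailoring starts to help. For fixed $d$, small fixed $\varepsilon$ and large $r$, the guarantee $\rho\le1+\varepsilon$ requires on the order of $r/\varepsilon$ rows or on the order of $r^2/(\varepsilon\log r)$ operations per fiber. Either resource suffices. Finally, for oblivious sketches we find the exact oversampling threshold at every rank $r\ge2$.

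Section 2 collects the tools and Section 3 reviews earlier bounds. Section 4 proves the lower bounds, Section 5 constructs sketches that attain them, and Section 6 applies the results to RTSMS.

## 2. Preliminaries

**Notation.** Throughout, $2\le r\le n$, and $C$ denotes an absolute constant that may change between occurrences. A Gaussian array has independent standard normal entries. We order entries so that $\operatorname{vec}\llbracket\mathcal C;X_1,\dots,X_d\rrbracket=(X_1\otimes\cdots\otimes X_d)\operatorname{vec}\mathcal C$. The mode-$i$ unfolding of $\mathcal A$ is $A_{(i)}$, and $x_+=\max\{x,0\}$.

### 2.1. Sketched cores

Let $\mathcal A_{\rm opt}$ be a best approximation to $\mathcal A$ of multilinear rank at most $(r,\dots,r)$. For $\mathcal A\neq\mathcal A_{\rm opt}$ and $\boldsymbol\Omega=(\Omega_1,\dots,\Omega_d)$, define
$$
\rho(\mathcal A,\boldsymbol\Omega)=\inf_{F_1,\dots,F_d}\frac{\|\mathcal A-\llbracket\mathcal A;F_1\Omega_1,\dots,F_d\Omega_d\rrbracket\|_F^2}{\|\mathcal A-\mathcal A_{\rm opt}\|_F^2}.
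$$
The factors may depend on all of $\mathcal A$, and their ranks and norms are unrestricted. Orthonormalizing the factors and truncating the core by an HOSVD are mode products, so they are covered by this infimum.

The ratio depends on $\Omega_i$ only through the orthogonal projector $\Pi_i$ onto its row space. Enlarging a row space cannot increase it.

### 2.2. The cost of a sketch

A *linear straight-line program* has inputs $x_1,\dots,x_n$. Each instruction computes $ay+bz$, where $y,z$ are inputs or earlier results and $a,b$ are arbitrary real constants. We write $\operatorname{cost}(\Omega)$ for the least number of instructions after which every entry of $\Omega x$ is available as an input or a result.

Selecting coordinates has cost zero. A matrix with $s$ nonzero entries has cost at most $s+1$, and the cost of a product is at most the sum of the costs. Subsampled trigonometric transforms and butterfly matrices with arbitrary coefficients have cost $O(n\log n)$. The work needed to *find* $\Omega$ is not counted.

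### 2.3. Gaussian matrices

Let $G$ be a $k\times r$ Gaussian matrix with $k\ge r$. We use the following standard facts.

- **(G1)** [5] If $f$ is $K$-Lipschitz in the Frobenius norm, each of the events $\pm(f(G)-\mathbb Ef(G))>t$ has probability at most $e^{-t^2/(2K^2)}$. Each of the events $\|G\|_2>\sqrt k+\sqrt r+t$ and $\sigma_{\min}(G)<\sqrt k-\sqrt r-t$ has probability at most $e^{-t^2/2}$.
- **(G2)** [14] If $k=\lfloor\alpha r\rfloor$ with $\alpha>1$ and $r\to\infty$, the expected eigenvalue distribution of $G^TG/r$ converges weakly to a law $\mu_\alpha$ with $\int x^{-1}d\mu_\alpha=1/(\alpha-1)$.
- **(G3)** [16] The matrix $G(G^TG)^{-1/2}$ is Haar distributed and independent of $G^TG$. If $k\ge r+2$, then $\mathbb E(G^TG)^{-1}=I/(k-r-1)$. An $\ell\times\ell$ principal block of $(G^TG)^{-1}$ has the law of $(G_0^TG_0)^{-1}$, where $G_0$ is $(k-r+\ell)\times\ell$ Gaussian. Finally, $\det(G^TG)$ is a product of independent $\chi^2$ variables with $k,k-1,\dots,k-r+1$ degrees of freedom.

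### 2.4. Nets for rational maps

Warren's theorem [20], in the form given in [1], says that $m\ge p$ real polynomials of degree at most $D\ge1$ in $p$ variables realize at most $(8eDm/p)^p$ sign vectors in $\{-,0,+\}^m$. Hence $(8eDm)^p$ is a valid bound for every $m\ge1$. The following consequence is of a familiar type; see [22] for related covering bounds.

**Lemma 2.1.** *Let $f_0,\dots,f_m$ be polynomials of degree at most $D$ in $p$ variables. Let $\mathcal K\subseteq[-1,1]^m$ consist of points of the form $(f_1(x),\dots,f_m(x))/f_0(x)$ with $f_0(x)>0$. For each integer $\ell\ge1$, the set $\mathcal K$ contains a $1/\ell$-net in the maximum norm with at most $(66Dm\ell)^p$ points.*

*Proof.* Consider the at most $3m\ell$ polynomials $\ell f_i-tf_0$, where $1\le i\le m$ and $t=-\ell,\dots,\ell$. Two points of $\mathcal K$ whose parameters give the same sign vector differ by at most $1/\ell$ in each coordinate. Keep one point for each sign vector. $\square$

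The parameters $x$ need not be bounded. This matters because neither the factor matrices nor the constants in a program are bounded.

## 3. Existing bounds for sketched cores

We group earlier results by whether the sketches depend on the tensor.

### 3.1. Oblivious sketches

The outputs of the one-pass method of Sun, Guo, Luo, Tropp and Udell [18], the multilinear Nyström method of Bucci and Robol [3], and its sequential version by Bucci and Hashemi [2] can all be written with a core (1.1). The upper bounds in [2, 3, 10] contain products over the modes. Sun et al. avoid such a product by making the core sketch more than twice as large as the factor rank. The sufficiency of $2r+1$ rows is therefore due to them. We prove its necessity, for all oblivious sketches and all factors.

For matrices, the quantity $r/(k-r-1)$ is familiar from sketched least squares. See Sridhar, Pilanci and Özgür [17] for lower bounds with Gaussian sketches, and Epperly and Webber [6] for a sharp analysis that includes the generalized Nyström method. Such bounds do not control $\rho$, because our factors may use the whole tensor. Indeed, for $d=2$ any core of rank at least $r$ can be mapped to the truncated SVD, so $\rho\le1$; compare [21, §2].

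### 3.2. Data-dependent sketches

With unrestricted dense sketches one can achieve $\rho\le1$. The HOSVD and STHOSVD have squared-error ratio at most $d$, and Fahrbach and Ghadiri [7] show that this is tight for those algorithms.

The cheapest data-dependent sketches select coordinates, so that the core is a subtensor. Minster, Saibaba and Kilmer [15] and Zhang, Fornace and Lindsey [21] give upper bounds for this case that are exponential in $d$. Sparse sketches with trained entries, introduced by Indyk, Vakilian and Yuan [11], are another example of fast transforms adapted to data. We know of no earlier lower bound that covers arbitrary fast transforms together with optimal factors. Our argument for this class combines Warren's theorem with circuit counting in the tradition of Shannon and Lupanov [13].

## 4. Lower bounds

The main theorem restricts only the first $j$ sketches. Each may be any fast transform, or any member of a long list fixed in advance. The list accommodates dense oblivious sketches.

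**Theorem 4.1.** *Fix $\alpha>1$ and $0<\varepsilon<1$, and put $\gamma_\varepsilon=(1-\varepsilon)/(\alpha-1)$. There are $c>0$ and integers $M,r_0$, depending only on $\alpha$ and $\varepsilon$, with the following property.*

*Let $r\ge r_0$, $n=Mr$, $d\ge3$ and $1\le j\le d$. There is a random tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ of order $d$ such that, for any fixed list $\mathcal L$ of at most $e^{cr^2}$ matrices, with probability at least $1-\varepsilon$,*
$$
\rho(\mathcal A,\boldsymbol\Omega)\ \ge\ 1+\max\{\gamma_\varepsilon,\gamma_\varepsilon^{\,j}\}
$$
*holds simultaneously for all $\boldsymbol\Omega$ in which each of $\Omega_1,\dots,\Omega_j$ has at most $\alpha r$ rows and either has cost at most $cr^2/\log r$ or belongs to $\mathcal L$.*

The second result applies to larger budgets.

**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. For every $\beta\ge1$, all $r\ge r_0(\beta)$ and all $d\ge3$, there is a tensor $\mathcal A$ of order $d$ such that*
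$$
\rho(\mathcal A,\boldsymbol\Omega)\ge1+c_*/\beta
$$
*whenever $\Omega_1$ has at most $\beta r$ rows and cost at most $\beta r^2/\log r$.*

The third concerns oblivious sketches and does not need $r$ to be large.

**Theorem 4.3.** *Let $2\le r<k\le2r$. There are $n$, a number $\theta>r/(k-r)\ge1$, and random tensors $\mathcal A_d\in\mathbb R^{n\times\cdots\times n}$ of order $d$ such that*
$$
\mathbb P\{\rho(\mathcal A_d,\boldsymbol\Omega)\ge\theta^d\}\to1\qquad(d\to\infty),
$$
*uniformly over fixed sketches $\Omega_1,\dots,\Omega_d$ with at most $k$ rows.*

Suppose the sketches are drawn from any joint distribution that does not depend on the tensor. Averaging then gives a fixed tensor for which the bound of Theorem 4.3 holds with high probability over the sketches.

The proofs have two parts. First, the matrices $F_i\Omega_i$ have too few parameters to cancel the noise in a core with $r^d$ entries. This reduces the tensor problem to one trace per mode. Second, there are too few fast transforms for any of them to make that trace smaller than a Gaussian sketch does.

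### 4.1. The test tensor

Let $U_1,\dots,U_d\in\mathbb R^{n\times r}$ have orthonormal columns. Let $\mathcal T$ and $\mathcal N$ be independent Gaussian tensors of order $d$. All modes of $\mathcal T$ have size $r$. The first $j$ modes of $\mathcal N$ have size $n$ and the others have size $r$. For $\tau>0$ and $\nu=(n^jr^{d-j})^{-1/2}$, set
$$
\mathcal A=\tau\llbracket\mathcal T;U_1,\dots,U_d\rrbracket+\mathcal E,\qquad
\mathcal E=\nu\llbracket\mathcal N;I,\dots,I,U_{j+1},\dots,U_d\rrbracket. \tag{4.1}
$$
Then $\|\mathcal A-\mathcal A_{\rm opt}\|_F\le\|\mathcal E\|_F$, and $\|\mathcal E\|_F^2$ has mean $1$ and variance $2\nu^2$. For $j=d$, this is a low-rank tensor plus white noise.

For $\hat{\mathcal A}=\llbracket\mathcal A;F_1\Omega_1,\dots,F_d\Omega_d\rrbracket$, define
$$
\Delta=\|\llbracket\hat{\mathcal A};U_1^T,\dots,U_d^T\rrbracket-\tau\mathcal T\|_F,\qquad H_i=n\,U_i^T\Pi_iU_i .
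$$

### 4.2. Eliminating the factor matrices

We start with a lower tail bound that is uniform over a polynomial family of linear maps.

**Lemma 4.4.** *Let $L(x)$ be an $N_1\times N$ matrix, with $N\ge\max\{N_1,2\}$, whose entries are polynomials of degree at most $d$ in $x\in\mathbb R^p$. Let $g\in\mathbb R^N$ be Gaussian, $\sigma>0$ and $0<\eta<1/2$. With probability at least $1-2/N$,*
$$
\|L(x)g\|_2^2\ge(1-2\eta)\operatorname{tr}\Sigma-C\eta^{-2}\sigma p\log(dN)
$$
*for all $x$ and all $\Sigma$ satisfying $0\preceq\Sigma\preceq L(x)L(x)^T$ and $\|\Sigma\|_2\le\sigma$.*

*Proof.* Put $w=\sigma/\eta$ and $Q(x)=L^T(I+LL^T/w)^{-1}L$. Then $0\preceq Q\preceq wI$ and $g^TQg\le\|Lg\|_2^2$. The function $\lambda\mapsto\lambda/(1+\lambda/w)$ is increasing, so eigenvalue monotonicity gives
$$
\operatorname{tr}Q\ge\frac{\operatorname{tr}\Sigma}{1+\eta}. \tag{4.2}
$$

The entries of $Q/w$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2dN$, with common denominator $\det(I+LL^T/w)>0$. Lemma 2.1 with $\ell=N^3$ gives at most $(132dN^6)^p$ members $Q'$ of the family such that every $Q(x)$ satisfies $\|Q(x)-Q'\|_2\le w/N^2$ for one of them.

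Fix $Q'$, with eigenvalues $q_l\in[0,w]$. Since $\frac12\log(1+2y)\ge y-y^2$ for $y\ge0$,
$$
\mathbb E\,e^{-\eta g^TQ'g/w}=\prod_l(1+2\eta q_l/w)^{-1/2}\le e^{-\eta(1-\eta)\operatorname{tr}Q'/w}.
$$
By Markov's inequality, $g^TQ'g\ge(1-\eta)\operatorname{tr}Q'-wu/\eta$ except with probability $e^{-u}$.

Take $u=p\log(132dN^6)+\log N$. With probability at least $1-2/N$, this bound holds for every $Q'$ and also $\|g\|_2^2\le N^2$. Passing from $Q'$ to $Q(x)$ then changes the quadratic form and the trace by at most $w$ each. Now use (4.2) and $(1-\eta)/(1+\eta)\ge1-2\eta$. $\square$

**Proposition 4.5.** *Fix $U_1,\dots,U_d$, $\tau,\sigma>0$ and $0<\eta<1/2$. With probability at least $1-2r^{-d}$, the tensor (4.1) satisfies*
$$
\Delta^2\ge(1-2\eta)\operatorname{tr}\Sigma-C\eta^{-2}\sigma d^2nr\log n
$$
*for all sketches, all factor matrices, and all $\Sigma$ with $\|\Sigma\|_2\le\sigma$ and*
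$$
0\preceq\Sigma\preceq\big(\tau^{-2}I+r^{d-j}H_1\otimes\cdots\otimes H_j\otimes I_{r^{d-j}}\big)^{-1}. \tag{4.3}
$$

*Proof.* Let $P_i=U_i^TF_i\Omega_i\in\mathbb R^{r\times n}$, and let $g$ stack $\operatorname{vec}\mathcal T$ and $\operatorname{vec}\mathcal N$. Then $\Delta=\|Lg\|_2$, where
$$
L=\Big[\ \tau\Big(\bigotimes_{i=1}^dP_iU_i-I\Big),\ \ \nu X\ \Big],\qquad
X=\bigotimes_{i\le j}P_i\otimes\bigotimes_{i>j}P_iU_i .
$$
The entries of $L$ are polynomials of degree at most $d$ in the $p=dnr$ entries of the $P_i$. The length $N$ of $g$ satisfies $r^d\le N\le2n^d$.

Put $V=\bigotimes_{i\le j}(\Pi_iU_i)\otimes I_{r^{d-j}}$. Since $P_i\Pi_i=P_i$, we have $XV=\bigotimes_iP_iU_i$. Hence
$$
LJ=I\qquad\text{for}\qquad J=\begin{bmatrix}-\tau^{-1}I\\ \nu^{-1}V\end{bmatrix}.
$$
Inserting the orthogonal projector onto the range of $J$ gives
$$
LL^T\succeq LJ(J^TJ)^{-1}J^TL^T=(J^TJ)^{-1}.
$$
The last matrix is the right-hand side of (4.3), so Lemma 4.4 applies. $\square$

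The proposition holds for all sketches at once, so they may depend on $\mathcal T$ and $\mathcal N$. For large $r$ we use it through the regularized traces
$$
\varphi_a(U,\Pi)=\operatorname{tr}\,(nU^T\Pi U+arI)^{-1},\qquad 0<a\le1 .
$$

**Corollary 4.6.** *Fix $a\in(0,1]$, $\eta\in(0,1/2)$ and an integer $M\ge2$. Let $n=Mr$ and $\tau\ge1$. With probability $1-o(1)$ as $r\to\infty$, we have $\|\mathcal E\|_F^2\le1+\eta$, and all sketches and factors satisfy*
$$
\Delta^2\ge(1-2\eta)\prod_{i\le j}\varphi_a(U_i,\Pi_i)-o(1), \tag{4.4}
$$
$$
\|\mathcal A-\hat{\mathcal A}\|_F^2\ge\|\mathcal E\|_F^2+\big(\Delta-3M^{-1/2}\big)_+^2-18k/n . \tag{4.5}
$$
*Here $k\ge r$ is any upper bound on the number of rows of $\Omega_1$. The $o(1)$ terms are uniform in $d\ge3$, $j$, $\tau$ and the $U_i$.*

*Proof.* Assume $ar\ge2$ and $r\ge M$. Take
$$
\Sigma=r^{j-d}\bigotimes_{i\le j}(H_i+arI)^{-1}\otimes I_{r^{d-j}} .
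$$
Expanding the product shows that $\bigotimes_{i\le j}(H_i+arI)\succeq\bigotimes_{i\le j} H_i+(ar)^jI$. As $\tau^{-2}\le1\le a^jr^d$, condition (4.3) holds. Moreover, $\operatorname{tr}\Sigma=\prod_{i\le j}\varphi_a(U_i,\Pi_i)$ and $\|\Sigma\|_2\le(ar)^{-d}$.

The quantity $d^2(ar)^{-d}$ decreases in $d\ge3$. The remainder in Proposition 4.5 is therefore $O(r^{-1}\log r)$ uniformly in $d\geq3$, which proves (4.4).

The matrix $E_{(1)}$ has the nonzero singular values of $\nu N_{(1)}$, and $N_{(1)}$ has $n$ rows and $n^{j-1}r^{d-j}\ge r^2\ge n$ columns. By (G1) and Chebyshev's inequality, with probability $1-o(1)$,
$$
\|E_{(1)}\|_2^2\le9/n,\qquad\|\mathcal E\|_F^2\le1+\eta .
$$

Split $A_{(1)}-\hat A_{(1)}$ into its parts inside and orthogonal to the range of $U_1$. The first part has norm at least
$$
\|\llbracket\mathcal A-\hat{\mathcal A};U_1^T,\dots,U_d^T\rrbracket\|_F\ge\Delta-\|U_1^TE_{(1)}\|_F\ge\Delta-3M^{-1/2}.
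$$
The second part is $(I-U_1U_1^T)(E_{(1)}-\hat A_{(1)})$, which differs from $E_{(1)}$ by a matrix of rank at most $r+k\le2k$. By the Eckart–Young theorem, its squared norm is at least $\|\mathcal E\|_F^2-18k/n$. Adding the two squared norms gives (4.5). $\square$

### 4.3. A subspace that no fast sketch captures

We next count the row spaces of fast transforms.

**Lemma 4.7.** *Let $s\ge1$ and $k\le n$ be integers. The row-space projectors of all matrices with $n$ columns, at most $k$ rows and cost at most $s$ contain a $1/n$-net in the spectral norm of size at most $\exp\big(C(s+k)\log(n+s)\big)$.*

*Proof.* Discard dependent rows and pad the program to exactly $s$ instructions. There are at most $(n+s)^{2s}(n+s+1)^k$ ways to choose the operands and the outputs.

Fix one such choice with at least one output. The entries of $\Omega$ are polynomials of degree at most $s$ in the $2s$ constants of the program. The entries of
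$$
\Pi=\Omega^T\operatorname{adj}(\Omega\Omega^T)\,\Omega\big/\det(\Omega\Omega^T)
$$
lie in $[-1,1]$ and are ratios of polynomials of degree at most $2ks$. Lemma 2.1 with $m=\ell=n^2$ gives a net of size at most $(132ksn^4)^{2s}$. Take the union of these nets and add $\Pi=0$. $\square$

**Lemma 4.8.** *Let $U\in\mathbb R^{n\times r}$ be Haar distributed, where $n=Mr$ with $M$ a fixed integer and $r\to\infty$.*

*(a) Let $\alpha>1$ and $0<\gamma_1<\gamma=1/(\alpha-1)$. There are $a\in(0,1]$, $c>0$ and $M_0$, depending only on $\alpha$ and $\gamma_1$, such that the following holds for $M\ge M_0$. For any fixed list $\mathcal L$ of at most $e^{cr^2}$ matrices, with probability $1-o(1)$ uniformly in $\mathcal L$, we have $\varphi_a(U,\Pi)\ge\gamma_1$ for every sketch with at most $\alpha r$ rows that has cost at most $cr^2/\log r$ or belongs to $\mathcal L$.*

*(b) There is an absolute $c_0>0$ such that, for fixed $\beta\ge1$ and $M\ge16\beta$, with probability $1-o(1)$ we have $\varphi_1(U,\Pi)\ge c_0/\beta$ for every sketch with at most $\beta r$ rows and cost at most $\beta r^2/\log r$.*

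*Proof.* Let $k=\lfloor\alpha r\rfloor$ in (a) and $k=\lfloor\beta r\rfloor$ in (b). For fixed $b>0$ and large $r$, Lemma 4.7 with $s=\lfloor br^2/\log r\rfloor$ gives a net of size at most $e^{C_1br^2}$, where $C_1\ge1$ is absolute. If $\|\Pi-\Pi'\|_2\le1/n$, the resolvent identity gives
$$
|\varphi_a(U,\Pi)-\varphi_a(U,\Pi')|\le\frac1{a^2r}. \tag{4.6}
$$
It therefore suffices to treat the net and the list. We enlarge each of their projectors to rank exactly $k$, which can only decrease $\varphi_a$.

Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, and assume $M>4$. By (G1), $\sigma_{\min}(\Gamma)\ge\sqrt n-2\sqrt r$ with probability $1-o(1)$. On this event, each eigenvalue of $nU^T\Pi U$ is at most $\kappa=(1-2/\sqrt M)^{-2}$ times the corresponding eigenvalue of $\Gamma^T\Pi\Gamma$. For fixed $\Pi$, the latter matrix equals $G^TG$ for a $k\times r$ Gaussian $G$. Thus
$$
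\varphi_a(U,\Pi)\ge\kappa^{-1}f(G),\qquad f(G)=\operatorname{tr}(G^TG+arI)^{-1}. \tag{4.7}
$$

(a) Put $t=(\gamma-\gamma_1)/4$. By (G2), $\mathbb Ef(G)\to\int(x+a)^{-1}d\mu_\alpha$. Choose $a$ so that this limit exceeds $\gamma-t$.

The derivative of $y\mapsto(y^2+ar)^{-1}$ is at most $(ar)^{-3/2}$ in absolute value. By Mirsky's inequality for singular values and Cauchy–Schwarz, $f$ is $a^{-3/2}r^{-1}$-Lipschitz. So for large $r$, (G1) gives
$$
\mathbb P\{f(G)<\gamma-2t\}\le e^{-a^3t^2r^2/2}.
$$
Take $c=a^3t^2/(4C_1)$. A union bound shows that, with probability $1-o(1)$, $f(G)\ge\gamma-2t$ for the whole net and list. Choose $M_0>\max\{4,\alpha\}$ so that $\kappa^{-1}(\gamma-2t)\ge\gamma-3t$ for $M\ge M_0$. Then (4.6) and (4.7) prove the claim.

(b) By (G1), $\|G\|_F\le\sqrt\beta\,r+2\sqrt{C_1\beta}\,r$ except with probability $e^{-2C_1\beta r^2}$. With probability $1-o(1)$ this holds for the whole net. For $a=1$, the arithmetic–harmonic mean inequality then gives
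$$
f(G)\ge\frac{r^2}{\|G\|_F^2+r^2}\ge\frac1{10C_1\beta}.
$$
Since $\kappa\le4$, the claim follows from (4.6) and (4.7) with $c_0=1/(50C_1)$. $\square$

The threshold $r^2/\log r$ comes from comparing two exponents. A constant relative decrease in the trace has probability exponentially small in $r^2$, while $s$ instructions supply only about $\exp(Cs\log r)$ distinguishable row spaces.

### 4.4. Large rank

In both proofs below, take (4.1) with any $\tau\ge1$ and $U_1=\cdots=U_d=U$, where $U$ is Haar distributed and independent of $\mathcal T$ and $\mathcal N$.

*Proof of Theorem 4.1.* If $\gamma_\varepsilon\le1$, the statement for $j=1$ implies the statement for all $j$, so in that case assume $j=1$. In either case we must prove $\rho\ge1+x$, where $x=\gamma_\varepsilon^{\,j}\ge\min\{1,\gamma_\varepsilon\}$.

Apply Lemma 4.8(a) with $\gamma_1=(1-\varepsilon/2)/(\alpha-1)$. Since $\gamma_1\ge(1+\varepsilon/2)\gamma_\varepsilon$, all admissible sketches satisfy
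$$
\prod_{i\le j}\varphi_a(U,\Pi_i)\ge(1+\varepsilon/2)x .
$$
Now apply Corollary 4.6 with $\eta=\varepsilon/20$. For large $r$, (4.4) gives $\Delta^2\ge(1+\varepsilon/3)x$. By (4.5),
$$
\|\mathcal A-\hat{\mathcal A}\|_F^2-\|\mathcal E\|_F^2\ge\Big(\sqrt{(1+\varepsilon/3)x}-\frac3{\sqrt M}\Big)_+^2-\frac{18\alpha}M .
$$
Because $x\ge\min\{1,\gamma_\varepsilon\}$, we can choose $M\ge M_0$, depending only on $\alpha$ and $\varepsilon$, so that the right-hand side is at least $(1+\varepsilon/4)x$. This is at least $x\|\mathcal E\|_F^2$, and hence $\rho\ge1+x$. Finally, choose $r_0$ so that these estimates hold and the total failure probability is at most $\varepsilon$. $\square$

*Proof of Theorem 4.2.* Take $j=1$, $a=1$ and $\eta=1/8$. Lemma 4.8(b) and (4.4) give $\Delta^2\ge c_0/(2\beta)$ with probability $1-o(1)$. Choose $M\ge16\beta$ so that
$$
\frac3{\sqrt M}\le\frac12\sqrt{\frac{c_0}{2\beta}},\qquad\frac{18\beta}M\le\frac{c_0}{16\beta}.
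$$
Then (4.5) gives $\|\mathcal A-\hat{\mathcal A}\|_F^2\ge\|\mathcal E\|_F^2+c_0/(16\beta)$. Since $\|\mathcal E\|_F^2\le9/8$, we may take $c_*=c_0/18$. $\square$

As $\tau$ may be arbitrarily large, the same loss occurs for tensors whose relative distance from rank $(r,\dots,r)$ is arbitrarily small.

### 4.5. Fixed rank

*Proof of Theorem 4.3.* Put $q=k-r\ge1$ and $\xi=\operatorname{tr}(G^TG)^{-1}$, where $G$ is $k\times r$ Gaussian. We first show that
$$
\mathbb E\log\xi>\log(r/q). \tag{4.8}
$$
The variable $\xi$ is $r/2$ times the average trace of the $2\times2$ principal blocks of $(G^TG)^{-1}$. By (G3), each such trace has the law of $\operatorname{tr}(G_0^TG_0)/\det(G_0^TG_0)$, where $G_0$ is $(q+2)\times2$ Gaussian.

Let $\psi$ be the digamma function, so that $\mathbb E\log\chi^2_m=\log2+\psi(m/2)$. The expected logarithm of the numerator is $\log2+\psi(q+2)$. By the duplication formula, that of the denominator is $2\psi(q+1)$. Concavity of the logarithm and the inequality $\psi(q+1)<\log q+1/(2q)$ now give
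$$
\mathbb E\log\xi\ge\log r+\frac1{q+1}-\psi(q+1)>\log\frac rq+\frac1{q+1}-\frac1{2q}\ge\log\frac rq .
$$

Use (4.1) with $j=d$ and independent Haar matrices $U_i$. We may assume that each $\Pi_i$ has rank $k$. The matrices $R_i=H_i^{-1}$ are then independent, with a common law that does not depend on the sketches.

Write $U_1=\Gamma S^{-1/2}$, with $\Gamma$ Gaussian and $S=\Gamma^T\Gamma$. Then
$$
n\operatorname{tr}(R_1S^{-1})=\operatorname{tr}(\Gamma^T\Pi_1\Gamma)^{-1}
$$
has the law of $\xi$. This identity, (G3) and $R_1\succeq I/n$ show that
$$
\mu=\mathbb E\log\operatorname{tr}R_1,\qquad\mu'=\mathbb E\log\|R_1\|_2
$$
are finite. Since $r\ge2$, we have $\mu'<\mu$. By (G3) and Jensen's inequality conditional on $U_1$,
$$
\mathbb E\log\xi\le\mu+\log\frac n{n-r-1}.
$$
By (4.8), we can therefore fix $n$ and $\theta$ so that $r/q<\theta<e^\mu$.

Set $\tau^2=e^{\mu d}$. By the law of large numbers, with probability tending to one,
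$$
\prod_i\operatorname{tr}R_i=e^{(\mu+o(1))d},\qquad\sigma:=\prod_i\|R_i\|_2=e^{(\mu'+o(1))d}\le\tau^2 .
$$
On this event, $\Sigma=\frac12\bigotimes_iR_i$ satisfies (4.3). Apply Proposition 4.5 conditionally on the $U_i$, with $\eta=1/4$. Its remainder is negligible because $\mu'<\mu$, so $\Delta^2\ge e^{(\mu-o(1))d}$ for all factors.

Finally, $\|\mathcal A-\hat{\mathcal A}\|_F\ge\Delta-\|\mathcal E\|_F$, and $\|\mathcal E\|_F^2\le2$ with probability tending to one. Since $1<\theta<e^\mu$, the result follows. $\square$

## 5. Sketches that attain the bounds

We now show that the constant in Theorem 4.1, the order of the cost in Theorems 4.1 and 4.2, and the range $k\le2r$ in Theorem 4.3 cannot be improved. The constructions adapt known matrix techniques, and each produces an approximation of rank at most $(r,\dots,r)$.

**Theorem 5.1.** *Let $\mathcal A\ne\mathcal A_{\rm opt}$ have order $d\ge3$.*

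*(a) Let $r\le k\le n$, $1\le j\le d$ and $g=r/(k-r+1)$. There are sketches with at most $k$ rows, of which the first $j$ select coordinates, such that $\rho\le1+\max\{g,g^j\}$.*

*(b) For $0<\varepsilon\le1$, there are sketches with exactly $r$ rows, each of cost at most $Cdr^2/(\varepsilon\log r)$, such that $\rho\le1+\varepsilon$.*

*(c) Let $k\ge r+2$ and $g=r/(k-r-1)$. Independent $k\times n$ Gaussian sketches satisfy $\mathbb E\rho\le1+\max\{g,g^d\}$. In particular, $\mathbb E\rho\le2$ if $k\ge2r+1$.*

For $k=\lfloor\alpha r\rfloor$, part (a) has $g\le1/(\alpha-1)$. Together with Theorem 4.1, this proves the limit (1.2), where the worst case is over tensors of all sizes $n$. Part (c) is the calculation of Sun et al. [18], applied to the optimal subspaces.

### 5.1. From one mode to all modes

Write $\mathcal A_{\rm opt}=\llbracket\mathcal A;U_1U_1^T,\dots,U_dU_d^T\rrbracket$, where each $U_i$ has $r$ orthonormal columns. In this section $\mathcal E=\mathcal A-\mathcal A_{\rm opt}$.

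**Lemma 5.2.** *For each $i$, let $\mathcal W_i$ be a set of left inverses of $U_i$, and let $p_i,q_i\ge0$. Suppose that for every matrix $Y$ with $n$ rows, some $W\in\mathcal W_i$ satisfies*
$$
\|WY\|_F^2\le p_i\|U_i^TY\|_F^2+q_i\|(I-U_iU_i^T)Y\|_F^2 . \tag{5.1}
$$
*Then there are $W_i\in\mathcal W_i$ such that*
$$
\|\mathcal A-\llbracket\mathcal A;U_1W_1,\dots,U_dW_d\rrbracket\|_F^2\le\Big(1+\max_{\emptyset\ne J\subseteq\{1,\dots,d\}}\prod_{i\in J}q_i\prod_{i\notin J}p_i\Big)\|\mathcal E\|_F^2 .
$$

*Proof.* The projections $U_iW_i$ fix $\mathcal A_{\rm opt}$, so the error tensor is $\mathcal E-\llbracket\mathcal E;U_1W_1,\dots,U_dW_d\rrbracket$. These two terms are orthogonal. The squared error is therefore
$$
\|\mathcal E\|_F^2+\|\llbracket\mathcal E;W_1,\dots,W_d\rrbracket\|_F^2 . \tag{5.2}
$$

Put $D_i=\sqrt{p_i}\,U_iU_i^T+\sqrt{q_i}\,(I-U_iU_i^T)$. By (5.1), we can replace the $D_i$ in $\llbracket\mathcal E;D_1,\dots,D_d\rrbracket$ by suitable $W_i$, one at a time, without increasing the norm.

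Let $\mathcal E_J$ be the projection of $\mathcal E$ by $I-U_iU_i^T$ in the modes $i\in J$ and by $U_iU_i^T$ in the other modes. These pieces are orthogonal, they sum to $\mathcal E$, and $\mathcal E_\emptyset=0$. The claim follows from
$$
\|\llbracket\mathcal E;D_1,\dots,D_d\rrbracket\|_F^2=\sum_{J\ne\emptyset}\prod_{i\in J}q_i\prod_{i\notin J}p_i\,\|\mathcal E_J\|_F^2 .\qquad\square
$$

*Proof of Theorem 5.1(c).* Take $W_i=(\Omega_iU_i)^\dagger\Omega_i$. The matrices $\Omega_iU_i$ and $\Omega_i(I-U_iU_i^T)$ are independent. By (G3), $\mathbb EW_i^TW_i=D_i^2$ with $p_i=1$ and $q_i=g$. Independence across modes shows that the last term of (5.2) has expectation $\sum_{J\neq\emptyset}g^{|J|}\|\mathcal E_J\|_F^2$. $\square$

In the remaining proofs we drop the index $i$ and write $B=(I-UU^T)Y$. Every left inverse $W$ of $U$ satisfies $WY=U^TY+WB$.

### 5.2. Coordinate selection

Part (a) rests on the volume sampling calculation of Guruswami and Sinop [9]. We need in addition that the resulting map is unbiased.

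*Proof of Theorem 5.1(a).* For $i>j$, take $\Omega_i=W_i=U_i^T$, so that $p_i=1$ and $q_i=0$. For $i\le j$, we verify (5.1) with $p_i=1$ and $q_i=g$ for left inverses with at most $k$ nonzero columns. Such a matrix factors through a selection of $k$ coordinates.

First suppose that $B$ has rank $n-r$. For $t>0$, let $K=tUU^T+BB^T$. Denote its eigenvalues by $\lambda$, the same list with one copy of $t$ removed by $\lambda'$, and the nonzero eigenvalues of $BB^T$ by $\zeta$. Let $e_l$ be the elementary symmetric polynomials.

Draw a $k$-subset $S$ with probability $\det K_{SS}/e_k(\lambda)$. Let $Z$ be $K_{SS}^{-1}$ padded with zeros to size $n\times n$, and put $W=tU^TZ$. Differentiating the identity $\sum_S\det K_{SS}=e_k(\lambda(K))$ shows that $\mathbb EZ=\nabla_K\log e_k(\lambda(K))$. Hence
$$
\mathbb EW=\pi U^T,\qquad \pi=\frac{t\,e_{k-1}(\lambda')}{e_k(\lambda)},
$$
and in particular $\mathbb E\,WB=0$.

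From $ZKZ=Z$ we obtain $t\|I-WU\|_F^2+\|WB\|_F^2=t(r-\operatorname{tr}WU)$. Since $e_k(\lambda)=e_k(\lambda')+te_{k-1}(\lambda')$, the expectation of this quantity is
$$
rt(1-\pi)\le r\,\frac{e_k(\lambda')}{e_{k-1}(\lambda')}\ \xrightarrow[t\to\infty]{}\ r\,\frac{e_{k-r+1}(\zeta)}{e_{k-r}(\zeta)}\le\frac{r\,\|B\|_F^2}{k-r+1}.
$$
The last step uses $(l+1)e_{l+1}\le e_1e_l$. So for each $t$, some outcome $W_t$ satisfies
$$
t\|I-W_tU\|_F^2+\|U^TY+W_tB\|_F^2\le\|U^TY\|_F^2+g\|B\|_F^2+o(1).
$$
The $W_t$ are bounded because $[U,B]$ has rank $n$. Any limit point is a left inverse with at most $k$ nonzero columns that satisfies (5.1).

For general $Y$, append the columns $\delta(I-UU^T)$ and let $\delta\to0$. The feasible $W$ form a finite union of affine spaces, so $\|WY\|_F^2$ attains its minimum on them. Lemma 5.2 completes the proof. $\square$

### 5.3. Sketches of minimal size

Part (b) combines row selection, random rounding, and the table method of Lupanov [13], which also underlies the mailman algorithm [12].

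We use the following theorem of Cohen, Nelson and Woodruff [4]; see also [8]. If $\|X\|_2\le1$, $\|X\|_F^2\le h$ with $h\ge1$, and $0<\delta<1$, then there is a matrix $S$ that selects and rescales $O(h/\delta^2)$ rows and satisfies $\|X^TS^TSX-X^TX\|_2\le\delta$.

**Lemma 5.3.** *Let $U\in\mathbb R^{n\times r}$ have orthonormal columns, let $U^TB=0$, and let $0<\delta\le1/14$. There is $\Omega\in\mathbb R^{r\times n}$ such that*
$$
\operatorname{cost}(\Omega)\le\frac{Cr^2}{\delta^2\log r},\qquad\|\Omega U-I\|_2\le\frac12,\qquad\|\Omega B\|_F^2\le8\delta^2\|B\|_F^2 .
$$

*Proof.* Scale $B$ so that $\|B\|_F=1$, unless $B=0$.

*Selection.* Let $\tilde B=B(B^TB+I/r)^{-1/2}$, and let $y$ be the vector of row norms of $B$. The matrix $X=[U,\tilde B,y]$ has $\|X\|_2^2\le2$ and $\|X\|_F^2\le2r+1$. Apply the theorem above to $X/\sqrt2$ with accuracy $\delta/2$. We obtain $S$ with $m\le Cr/\delta^2$ rows such that $V=SU$ and $R=V^TS\tilde B$ satisfy
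$$
\|V^TV-I\|_2\le\delta,\qquad\|R\|_2\le\delta,\qquad\|SB\|_F^2=\|Sy\|_2^2\le2 .
$$
Since $R$ has $r$ rows,
$$
\|V^TSB\|_F^2=\|RB^T\|_F^2+\|R\|_F^2/r\le2\delta^2 .
$$

*Rounding.* Round each entry of $V^T$, independently and without bias, to a neighboring multiple of $\delta/\sqrt r$. Call the result $V^T+\Xi$ and set $\Omega=(V^T+\Xi)S$.

For fixed unit vectors $x,z$, Hoeffding's inequality gives $\mathbb P\{x^T\Xi Vz>3\delta\}\le e^{-9r}$. Taking $x$ and $z$ in $1/4$-nets of the sphere, each of size at most $9^r$, shows that $\|\Xi V\|_2\le6\delta$ except with probability $81^re^{-9r}<1/4$. Also $\mathbb E\|\Xi SB\|_F^2\le\delta^2/2$, so $\|\Xi SB\|_F^2\le2\delta^2$ except with probability $1/4$.

Fix an outcome with both properties. Then $\|\Omega U-I\|_2\le7\delta\le1/2$ and $\|\Omega B\|_F^2\le8\delta^2$.

*Cost.* The integer matrix $Z=(\sqrt r/\delta)(V^T+\Xi)$ satisfies
$$
\sum_{l,t}|Z_{lt}|\le rm+\frac{\sqrt r}\delta\sqrt{rm}\,\|V\|_F\le\frac{Cr^2}{\delta^2}.
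$$
Put $b=\lceil\frac16\log_2r\rceil$ and divide the rows into $\lceil r/b\rceil$ groups of size at most $b$. For each group, tabulate all integer vectors supported on it whose $\ell_1$-norm is at most $b$. There are at most $2^b\binom{2b}b\le8\sqrt r$ of them per group.

The restriction $z$ of a column of $Z$ to a group is a sum of at most $1+\|z\|_1/b$ tabulated vectors. Hence $Z=DT$, where the columns of $D$ are the tabulated vectors. The matrix $D$ has at most $8r^{3/2}$ nonzero entries, and $T$ has at most $m\lceil r/b\rceil+Cr^2/(\delta^2b)$. The matrix $S$ has at most $m$. Adding these counts bounds the cost of $\Omega=(\delta/\sqrt r)DTS$. $\square$

*Proof of Theorem 5.1(b).* Take $\delta^2=\varepsilon/(100(d+1))$. Given $Y$, let $\Omega$ be as in Lemma 5.3 and put $W=(\Omega U)^{-1}\Omega$. Then $\|WB\|_F^2\le32\delta^2\|B\|_F^2$, and so
$$
\|WY\|_F^2\le(1+1/d)\|U^TY\|_F^2+32(d+1)\delta^2\|B\|_F^2 .
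$$
Lemma 5.2 applies with $p_i=1+1/d$ and $q_i=0.32\,\varepsilon$. It gives $\rho\le1+0.32\,e\,\varepsilon\le1+\varepsilon$. The dense matrix $(\Omega U)^{-1}$ belongs to the factor $F=U(\Omega U)^{-1}$ and is never applied when forming the core. $\square$

## 6. Examples

**Example 1 (RTSMS at its default oversampling).** Fixed-rank RTSMS uses $k=\operatorname{round}(1.5r)$ rows, which lies in the range of Theorem 4.3 for every $r\ge2$. For even $r$ and large $d$, there are tensors on which, with high probability,
$$
\|\mathcal A-\hat{\mathcal A}\|_F\ge2^{d/2}\|\mathcal A-\mathcal A_{\rm opt}\|_F .
$$
This remains true for every oblivious sketch distribution, every least-squares solver, and any later HOSVD truncation. Some exponential dependence on $d$ must therefore remain in any worst-case bound for RTSMS with these parameters. The same holds for the methods of [2, 3, 18] when their core sketches have at most $2r$ rows.

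**Example 2 (order three).** For $d=j=3$ and $\alpha=1.5$, the tensor in Theorem 4.1 is a rank-$(r,r,r)$ tensor plus white noise, and the bound on $\rho$ approaches $9$. Every fast sketch then has an error of nearly three times the optimum or more, whereas STHOSVD guarantees a factor $\sqrt3$. On noisy tensors of this kind, [10, Example 7] reports a residual about four times that of randomized STHOSVD. The ranks there are only 10 to 16, so our asymptotic theorem does not apply directly, but it suggests that much of the gap is caused by the core.

**Example 3 (one fast mode).** The first mode product dominates the cost when $n\gg r$, so one might use a fast sketch there and optimal dense projections elsewhere. Theorems 4.1 and 5.1(a) with $j=1$ show that the worst-case ratio then tends to $\alpha/(\alpha-1)$ as $r\to\infty$, for every $d\ge3$. The exponential growth disappears, but for $\alpha=1.5$ a factor $3$ in the squared error remains.

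Our cost model applies the same linear straight-line program to each fiber. It does not cover methods that share work between fibers, such as fast matrix multiplication. The upper bounds use the optimal subspaces, so they show what a sketched core can achieve, not what the factors computed by RTSMS achieve. We do not know whether the factor $d$ in Theorem 5.1(b) is necessary.
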